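# Exact certificates of non-negativity on smooth equality-constrained domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-lemma implies that a quadratic form that is non-negative on the zeros of an indefinite quadratic form agrees there with a globally non-negative quadratic form. Peña, Vera and Zuluaga extended this kind of certificate to higher degrees, at the price of taking a closure. We determine when the closure can be dropped in large degree, for equations that define a smooth projective complete intersection $X$ of positive dimension with a real point. Suppose $X$ is a linear space, a curve, or a quadric surface of signature $(2,2)$. Then in all large even degrees every form that is non-negative on $X$ is the restriction of a globally non-negative form of the same degree. For every other such $X$ this fails in all large even degrees. For non-degenerate indefinite quadrics the answer is the same in every even degree $d\ge4$: the S-lemma extends exactly when there are at most two positive and at most two negative eigenvalues. Thus it holds on the one-sheeted hyperboloid and fails on the sphere. We also derive attainment and non-attainment results for the conic duals of polynomial optimization problems.

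## 1 Introduction

Certificates of non-negativity are most useful when their degree is known in advance. Farkas Lemma, the S-lemma [15] and the lift-and-project description of valid inequalities all have this feature. Peña, Vera and Zuluaga [13] asked for similar results on more general sets. Under suitable conditions, they showed that the cone of polynomials of degree at most $d$ that are non-negative on $S\cap h^{-1}(0)$ is the *closure* of the cone of sums $F+qh$. Here $F$ is non-negative on $S$ and both terms have degree at most $d$. This leads to completely positive reformulations of polynomial optimization problems [13, 14].

The classical certificates involve no closure, and the difference matters. If $p^*$ is the minimum of $p$, then $p-p^*$ lies on the boundary of the cone, where a description up to closure need not provide a certificate.

We settle whether the closure is needed in large degree when $S$ is the whole space and the equations define a smooth projective complete intersection. It can be dropped for linear spaces, for curves, and for one surface, the doubly ruled quadric. In all other cases it is needed in every large even degree. These counterexamples persist, in infinitely many degrees, for any $S$ whose interior meets the zero set, such as the non-negative orthant.

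The closest earlier results concern degree two or dimension one. By a theorem of Blekherman, Smith and Velasco [4], all non-negative quadratic forms on an irreducible non-degenerate variety with dense real points extend to non-negative quadratic forms exactly when the variety has minimal degree. Baldi et al. [2] emphasize this reading of [4] and prove lifting theorems for forms on curves. The curve case below is in their spirit, and we include it to complete the classification. Jukic [10] showed that a natural higher degree S-lemma for an *inequality* constraint is false. Extension with no control of the degree was studied by Scheiderer [16] for smooth affine curves and by Fernando [6] for analytic sets. Nie [12] showed that non-singular constraints have polynomial Lagrange multipliers, whose degree is in general larger than we can allow. To our knowledge, the classification in dimension at least two is new.

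The problem turns out to be one of interpolation: the Lagrange multipliers at the zeros of $p$ must be the values of forms of the right degree. On the doubly ruled quadric this follows from the connectedness of a complex curve. The counterexamples have many real zeros, placed so that interpolation is impossible. We make them non-negative by adding squares, a device that goes back to Hilbert [8] (see also [3]). To keep the zeros real we use an argument of Scheiderer [16].

Section 2 states the main results. Section 3 gives the interpolation criterion. Section 4 draws the consequences for duality, and Section 5 contains examples. Section 6 proves the positive results and treats quadrics. Section 7 constructs the counterexamples in all remaining cases.

## 2 Certificates without a closure

Let $H_d$ be the space of real forms of degree $d$ in $x=(x_0,\dots,x_n)$. For $S\subseteq\mathbb R^{n+1}$, let $\mathcal P_d(S)$ be the cone of those forms that are non-negative on $S$.

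Consider real forms $h_1,\dots,h_m$ of positive degrees $\delta_1,\dots,\delta_m$, where $1\le m\le n-1$. We call this system *regular* if it has a non-zero real solution and the gradients $\nabla h_i$ are linearly independent at every non-zero complex solution. It then defines a smooth complete intersection $X\subset\mathbb P^n_{\mathbb C}$ of dimension $n-m$, whose set of real points $X(\mathbb R)$ is non-empty. Put

$$V:=\{x\in\mathbb R^{n+1}:h_1(x)=\dots=h_m(x)=0\},\qquad I_d:=\sum_i h_iH_{d-\delta_i},\qquad \delta:=\max_i\delta_i .$$

In this setting the certificate of [13, Corollary 4 and Remark 5] takes the following form.

**Proposition 1.** *Assume $d\ge2\delta$ is even. Then every $p\in H_d$ that is positive on $V\setminus\{0\}$ lies in $\mathcal P_d(\mathbb R^{n+1})+I_d$. Hence*

$$\mathcal P_d(V)=\operatorname{closure}\big(\mathcal P_d(\mathbb R^{n+1})+I_d\big).$$

*Proof.* Let $\pi_d:=\sum_ih_i^2\,\|x\|^{d-2\delta_i}\in I_d$. By compactness of the unit sphere, $p+c\,\pi_d\ge0$ for large $c$. For the second claim, apply this to $p+\varepsilon\|x\|^d$. □

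Our question is whether

$$\mathcal P_d(V)=\mathcal P_d(\mathbb R^{n+1})+I_d. \tag{1}$$

This can fail for very well behaved constraints.

**Example 2.** The quartic

$$p=(1+x_3)^2(4x_3-3)^2+9(1+x_3)(1-x_3)^3+6(4x_3-3)(x_1^3-3x_1x_2^2)$$

is non-negative on the unit sphere of $\mathbb R^3$, where it has ten zeros. There is no $q$ of degree at most two such that $p+q\,(1-\|x\|^2)$ is non-negative on $\mathbb R^3$. See Section 6.3.

We call $X$ a *split quadric surface* if it is the zero set of a quadratic form of signature $(2,2)$ in a real three-dimensional subspace of $\mathbb P^n$. Our main result is the following dichotomy.

**Theorem 3.** *Assume the system $h_1,\dots,h_m$ is regular.*

*(a) If $X$ is a linear space, a curve, or a split quadric surface, then (1) holds for all sufficiently large even $d$.*

*(b) In every other case, (1) fails for all sufficiently large even $d$.*

For a single quadratic equation there is no need to take $d$ large.

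**Theorem 4.** *Assume $m=1$ and $h_1$ is a non-degenerate indefinite quadratic form in at least three variables. Let $d\ge4$ be even. Then (1) holds if and only if $h_1$ has at most two positive and at most two negative eigenvalues.*

*Proofs.* See Sections 6 and 7. □

The failures are visible to first order at finitely many points. Call $p\in\mathcal P_d(V)$ *obstructed* if its zero set $Z\subset X(\mathbb R)$ is finite and no $F\in p+I_d$ satisfies $\nabla F=0$ at all points of $Z$. The gradient of a non-negative form vanishes at its zeros, so an obstructed form violates (1). Hence Theorem 3(b) is a consequence of the next statement.

**Theorem 5.** *In case (b) of Theorem 3, there is an obstructed form of every sufficiently large even degree. Moreover, for every non-empty open $U\subseteq X(\mathbb R)$, there are obstructed forms of infinitely many even degrees whose zeros on $X(\mathbb R)$ all lie in $U$.*

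*Proof.* See Section 7. □

**Remark 6.** Linear equations can be eliminated. Restricting to the subspace they define preserves regularity, and a non-negative form on that subspace extends by composition with a linear projection. In particular, (1) holds for linear spaces. In the proofs we assume that all $\delta_i\ge2$.

Our results do not cover singular varieties, or varieties that are not complete intersections. The threshold that we obtain in Theorem 3(b) depends on the real geometry of $X$. Section 5.2 gives a case where it is explicit.

## 3 About the interpolation of multipliers

We use the following standard facts [7] about a smooth complete intersection of positive dimension in $\mathbb P^n$:

- It is irreducible, and its homogeneous ideal is generated by the defining forms.
- Every section of $\mathcal O(j)$ is the restriction of a form.
- Its canonical bundle is $K=\mathcal O(\sum_i\delta_i-n-1)$.
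- In dimension at least two, $H^1(\mathcal O(j))=0$ for all $j$.

Moreover, a non-empty open set of real points of a smooth irreducible real variety is Zariski dense. In this section the system is regular, and $\Sigma$ is the intersection of $V$ with the unit sphere.

**Proposition 7.** *Assume $d\ge2\delta$ is even and $p\in\mathcal P_d(V)$. Then $p\in\mathcal P_d(\mathbb R^{n+1})+I_d$ if and only if there are $F\in p+I_d$ and $c>0$ such that*

$$\|\nabla F\|^2\le c\,p\quad\text{on }\Sigma. \tag{2}$$

*Proof.* Assume $F\in p+I_d$ is non-negative. For $M$ large and all $y\in\Sigma$, Taylor's formula gives

$$0\le F\big(y-\nabla F(y)/M\big)\le p(y)-\|\nabla F(y)\|^2/(2M).$$

This is (2).

Conversely, assume (2). Let $\|x\|=1$, let $y\in\Sigma$ be a nearest point, and put $t=\|x-y\|$. The map $(h_1,\dots,h_m)$ on the unit sphere is a submersion along $\Sigma$, so $t^2\le c_1\pi_d(x)$. Also

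$$F(x)\ge p(y)-t\sqrt{c\,p(y)}-c_2t^2\ge-(c/4+c_2)\,t^2 .$$

The constants $c_1,c_2$ do not depend on $x$. Thus $F$ plus a large multiple of $\pi_d$ is non-negative. □

The next lemma reduces (2) to the vanishing of a cohomology group.

**Lemma 8.** *Assume $d\ge2\delta$ is even and $p\in\mathcal P_d(V)$. Let $\mathfrak a\subseteq\mathcal O_X$ be a coherent ideal sheaf such that*

*(i) near each real point, every local section $u$ of $\mathfrak a$ satisfies $|u|^2=O(p)$ on $X(\mathbb R)$;*

*(ii) locally on $X$, the function $p$ and its first derivatives along $X$ belong to $\mathfrak a$;*

*(iii) $H^1(X,\mathfrak a(d-\delta_i))=0$ for $i=1,\dots,m$.*

*Then $p\in\mathcal P_d(\mathbb R^{n+1})+I_d$.*

*Proof.* The gradients $\nabla h_i$ define an exact sequence of vector bundles

$$0\to\bigoplus_i\mathcal O_X(d-\delta_i)\to\mathcal O_X(d-1)^{n+1}\to\mathcal Q\to0 .$$

The image of $\nabla p$ in $\mathcal Q$ is the differential of $p$ along the affine cone over $X$. By (ii) and Euler's identity, it is a section of $\mathfrak a\mathcal Q$. The sequence is locally split, so it stays exact after multiplication by $\mathfrak a$. By (iii), some $G\in H^0(\mathfrak a(d-1))^{n+1}$ has the same image as $\nabla p$.

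Therefore $\nabla p-G=\sum_iq_i\nabla h_i$ on $X$, for some complex forms $q_i$ of degree $d-\delta_i$. Put $F=p-\sum_i(\operatorname{Re}q_i)h_i$. On $\Sigma$ we have $\nabla F=\operatorname{Re}G$. Now (2) follows from (i) and compactness. □

## 4 Attainment in the conic dual

Let $h_1,\dots,h_m$ now be polynomials in $x_1,\dots,x_n$, and let $S\subseteq\mathbb R^n$. For $p$ of degree at most $d$, consider the problem

$$\inf\{p(x):x\in S,\ h_1(x)=\dots=h_m(x)=0\} \tag{3}$$

and its dual

$$\sup\Big\{\gamma:\ p-\gamma-\sum_iq_ih_i\ge0\text{ on }S,\quad \deg q_i\le d-\deg h_i\Big\}. \tag{4}$$

For $S=\mathbb R^n_+$, problem (4) is a linear program over the cone of copositive forms, of the kind that underlies the convexification in [13].

**Corollary 9.** *Assume the $h_i$ have a common zero in $\mathbb R^n$ and their homogenizations form a regular system.*

*(a) In case (a) of Theorem 3, let $S=\mathbb R^n$ and let $d$ be even and sufficiently large. Whenever the value of (3) is finite, (4) attains that value.*

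*(b) In case (b), assume the interior of $S$ contains a common zero of the $h_i$. For infinitely many even $d$ there is $p$ such that (3) and (4) both have value $0$, the value of (3) is attained, and the value of (4) is not.*

*Proof.* (a) Let $p^*$ be the value of (3). The affine real points are dense in $X(\mathbb R)$, so the degree $d$ homogenization of $p-p^*$ lies in $\mathcal P_d(V)$. Apply (1).

(b) Let $U$ be the set of common zeros in the interior of $S$. Take an obstructed form $P$ of degree $d\ge2\delta$ with zero set $Z\subset U$, and let $p=P(1,\cdot)$. Since $Z\neq\emptyset$, problem (3) attains the value $0$. For $\gamma<0$, the form $P-\gamma x_0^d$ is positive on $V\setminus\{0\}$, so $\gamma$ is feasible in (4) by Proposition 1. No $\gamma>0$ is feasible. If $\gamma=0$ were feasible, some element of $P+I_d$ would have local minima along $Z$. This is impossible because $P$ is obstructed. □

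## 5 Examples

### 5.1 A bilinear constraint

The constraint $x_3=x_1x_2$ defines a split quadric. Theorem 4 therefore gives the following statement for even $d\ge4$. *Every non-negative polynomial $f(x_1,x_2)$ of degree at most $d$ in each variable equals $F(x_1,x_2,x_1x_2)$, where $F$ is non-negative on $\mathbb R^3$ and has total degree at most $d$.*

Sums of squares do not explain this. The Motzkin polynomial $1+x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2$ is not a sum of squares. For it, one may take $F$ to be the quartic of Choi and Lam [5],

$$F=1+x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2-4x_1x_2x_3 .$$

### 5.2 An explicit threshold

Assume $X$ is a smooth real hypersurface of degree $\delta\ge3$ and dimension at least two, and some line meets $X$ in $\delta$ distinct real points. Then (1) fails for every even $d\ge2\delta-2$ (see Remark 13). This includes the whole range of Proposition 1. A smooth real cubic hypersurface always has such a line, namely the line through two general real points.

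### 5.3 On the restriction of the degree

The obstruction disappears if a positive multiplier is allowed to raise the degree. Let $h$ be a single regular equation, let $d\ge 2$ be even, and let $p\in\mathcal P_d(V)$. Put

$$F=\|\nabla h\|^2p-h\,\langle\nabla h,\nabla p\rangle .$$

On $\Sigma$, the vector $\nabla F$ is the sum of $p\,\nabla\|\nabla h\|^2$ and $\|\nabla h\|^2$ times the component of $\nabla p$ tangent to $V$. That component is $O(\sqrt p)$ because $p\ge0$ on $V$. By Proposition 7, $\|\nabla h\|^2p$ has an exact certificate of degree $d+2\delta-2$.

## 6 Proofs of Theorem 3(a) and Theorem 4

A form of degree $d$ that vanishes on $X$ lies in $I_d$. In Sections 6.1 and 6.2 we may therefore assume that $p\in\mathcal P_d(V)$ is not identically zero on $X$.

### 6.1 Curves

Let $X$ be a curve of degree $e$, with $K_X=\mathcal O(\kappa)$. Each real zero $z$ of $p$ has even multiplicity $2m_z$. The ideal $\mathfrak a=\mathcal O_X(-\sum_zm_zz)$ satisfies (i) and (ii) of Lemma 8. Since $\sum_zm_z\le de/2$, the line bundle $\mathfrak a(d-\delta_i)$ has degree at least $(d/2-\delta)e$. This exceeds $\deg K_X=\kappa e$ when $d>2(\delta+\kappa)$, and then (iii) holds.

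Thus (1) holds for even $d$ with $d\ge2\delta$ and $d>2(\delta+\kappa)$. For a conic this covers every even $d\ge4$.

### 6.2 The split quadric

Identify $V$ with the set of matrices $\xi\eta^{\mathrm T}$, where $\xi,\eta\in\mathbb R^2$. Then $X=\mathbb P^1\times\mathbb P^1$ with its usual conjugation, and $K_X=\mathcal O(-2,-2)$. Let $d\ge4$ be even and view $p$ as a non-negative form of bidegree $(d,d)$.

Write $p=g^2f$ with $g,f$ real and $f$ square-free. Then $f\ge0$. Every real point of the reduced curve $C=\{f=0\}$ is therefore singular, so $C$ has finitely many real points.

Assume first that no irreducible component of $C$ is invariant under conjugation. Then $f=s\bar s$ for a complex form $s$, and $p=|gs|^2$. The real and imaginary parts of $gs$ have bidegree $(d/2,d/2)$. Hence $p$ is a sum of two squares modulo $I_d$, and we are done.

Assume now that $C$ has an invariant component $C_0$. It is not a line of either ruling, since an invariant such line has infinitely many real points. So both entries of its bidegree are positive, and *$C_0$ meets every curve on $X$.*

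**The ideal.** Let $z$ be a real point of $C$. An analytic branch of $C$ at $z$ that is invariant under conjugation would contain a real arc. So the branches come in conjugate pairs. Choosing one from each pair, we write $f=s_z\bar s_z$ near $z$, up to a unit, with $s_z$ and $\bar s_z$ coprime.

Let $\mathfrak b$ be the ideal sheaf of finite colength that equals $(s_z,\bar s_z)$ at each such $z$ and is trivial elsewhere. Put $\mathfrak a=g\,\mathfrak b$. Condition (i) of Lemma 8 holds because $|gs_z|^2=O(p)$ at real points. Condition (ii) follows from the product rule.

**The vanishing.** Let $G$ be a general complex curve of the same bidegree as $g$, empty if $g$ is constant. Then $D=C+G$ is reduced, and $G$ avoids the real points of $C$. We have

$$\mathfrak a(d-2,d-2)\cong\mathfrak b\otimes K_X(D).$$

Let $\nu:D'\to D$ be the partial normalization that separates $\{s_z=0\}$ from $\{\bar s_z=0\}$ at each real point $z$ of $C$, and changes nothing else. Locally it replaces $\mathcal O/(s_z\bar s_z)$ by $\mathcal O/(s_z)\times\mathcal O/(\bar s_z)$. The quotient of the latter ring by the former is $\mathcal O/(s_z,\bar s_z)$, so the conductor of $\nu$ is $\mathfrak b\,\mathcal O_D$. Adjunction and duality for the finite map $\nu$ give an exact sequence

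$$0\to K_X\to\mathfrak b\otimes K_X(D)\to\nu_*\omega_{D'}\to0, \tag{5}$$

where $\omega_{D'}$ is the dualizing sheaf.

We claim that $D'$ is connected. At a real point $z$ of $C_0$, the set of branches of $C_0$ is invariant under conjugation. So $C_0$ has a branch in $\{s_z=0\}$ and a branch in $\{\bar s_z=0\}$. It follows that the irreducible component of $D'$ over $C_0$ contains all of $\nu^{-1}(C_0)$. Every other component meets this set, which proves the claim.

Since $D'$ is reduced and connected, $h^1(\omega_{D'})=h^0(\mathcal O_{D'})=1$. Also $H^1(K_X)=0$, $h^2(K_X)=1$, and $H^2(\mathfrak b\otimes K_X(D))=H^2(K_X(D))=0$. So (5) yields an exact sequence

$$0\to H^1(\mathfrak b\otimes K_X(D))\to\mathbb C\to\mathbb C\to0 .$$

Thus (iii) holds, and Lemma 8 gives (1). This completes the proof of Theorem 3(a) and of the "if" part of Theorem 4. □

### 6.3 The other quadrics

The "only if" part of Theorem 4 follows from the next proposition, after a change of sign if necessary.

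**Proposition 10.** *Assume $X$ is defined by a non-degenerate indefinite quadratic form $Q$ with at least three positive eigenvalues. Let $U\subseteq X(\mathbb R)$ be non-empty and open. For every even $d\ge4$ there is an obstructed form of degree $d$ whose zeros lie in $U$.*

*Proof.* We begin with signature $(3,1)$. Then $Q=-\det$ on Hermitian $2\times2$ matrices $M$. The complex points of $X$ are the classes of the matrices $\xi\eta^{\mathrm T}$, and the real points are those with $\eta=\bar\xi$.

For a form $s(\xi,\eta)$ of bidegree $(a,b)$, put $s^*(\xi,\eta)=\bar s(\eta,\xi)$, where the bar conjugates coefficients. Then $ss^*$ is the restriction of a real form of degree $a+b$, and it equals $|s|^2$ at real points.

*Step 1. For each $k\ge0$ there is $s$ of bidegree $(a,b)=(k+3,k+1)$ such that $\{s=0\}$ and $\{s^*=0\}$ meet transversally and only in real points.*

The intersection number of the two curves is $a^2+b^2$. If they shared a component, they would have fewer isolated common points. So it suffices to find $a^2+b^2$ real points at which they meet transversally.

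For $k=0$, use the coordinates $z=\xi_1/\xi_0$ and $w=\eta_1/\eta_0$, and take

$$s_0=w(z^3+6)-7z^2 .$$

This is one of the symmetric gravitational lenses of Mao, Petters and Witt (see [11]). It vanishes at the real points with $z=0$ or $z=\rho\zeta$, where $\rho\in\{1,2,-3\}$ and $\zeta^3=1$. The forms $s_0$ and $s_0^*$ are irreducible and distinct. Hence these ten points are all of their intersections, and each is transversal. The quartic in Example 2 is $s_0s_0^*/4$, written in the coordinates of the sphere.

For $k\ge1$, choose a real conic $\Gamma=\{(Ay,\bar Ay):y\in\mathbb P^1\}$, with $A\in\mathrm{GL}_2(\mathbb C)$, that avoids these ten points. On $\Gamma$, the real and imaginary parts of $s_0$ are coprime binary quartics. They generate all binary forms of degree at least seven. We can therefore choose $t$ of bidegree $(k+3,k+1)$ such that the real form

$$\tau=(ts_0^*-t^*s_0)/(2i)$$

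has $2k+8$ distinct real zeros on $\Gamma$.

Let $g$ be a product of $k$ general real linear forms close to the one defining $\Gamma$. The curves $g=0$ and $\tau=0$ meet transversally in $k(2k+8)$ real points, and $g$ does not vanish at the ten points.

Put $s=gs_0+\varepsilon t$ with $\varepsilon\ne0$ real and small. The ten real zeros persist. At real points where $s_0\ne0$, the equation $s=0$ is equivalent to

$$\tau=0,\qquad g|s_0|^2+\varepsilon\operatorname{Re}(t\bar s_0)=0 .$$

The implicit function theorem provides $k(2k+8)$ further non-degenerate real zeros. The total is $10+k(2k+8)=a^2+b^2$.

*Step 2. The form $f=ss^*$, of degree $d=2k+4$, is obstructed.*

Let $Z=\{s=s^*=0\}$. Assume $F(\xi\eta^{\mathrm T})=ss^*$ and all the derivatives $F_{ij}=\partial F/\partial M_{ij}$ vanish on $Z$. The Koszul resolution of $Z$, together with $H^1(\mathcal O(-1,-1))=0$, gives

$$F_{ij}(\xi\eta^{\mathrm T})=A_{ij}s+B_{ij}s^*,$$

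with $B_{ij}$ of bidegree $(a-1,b-1)$.

By the chain rule, $\sum_jF_{ij}\eta_j=\partial(ss^*)/\partial\xi_i$. Since $s$ and $s^*$ are coprime, $s$ divides $\sum_jB_{ij}\eta_j-\partial s/\partial\xi_i$. This form has bidegree $(a-1,b)$, so it is zero. In the same way, $\sum_iB_{ij}\xi_i=\partial s/\partial\eta_j$. Euler's identity now gives

$$a\,s=\sum_{i,j}B_{ij}\xi_i\eta_j=b\,s,$$

which contradicts $a\ne b$.

*Step 3. The general case.*

By Witt's theorem we can write $Q=Q_0(y)+Q_1(u)$, where $Q_0$ has signature $(3,1)$ and the subspace $u=0$ contains a point of $U$. Take $f(y)$ as above. The maps $M\mapsto AM\bar A^{\mathrm T}$ act on the sphere as Möbius transformations, so we can move the finite set $Z$ into $U$.

On the unit sphere of $\mathbb R^4$, the distance to $\{Q_0=0\}$ is $O(|Q_0|)$. Hence $f(y)\ge-c\,|Q_0(y)|\,\|y\|^{d-2}$ for some $c$. On $V$ we have $|Q_0(y)|=|Q_1(u)|$. So for large $c'$ the form

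$$p=f(y)+c'\|u\|^2\|(y,u)\|^{d-2}$$

is non-negative on $V$, with zero set $Z$. Restriction to $u=0$ and Step 2 show that $p$ is obstructed. □

## 7 A counterexample in every large degree

We now prove Theorem 5. By Remark 6 and Proposition 10, we may assume that $\dim X\ge2$, that all $\delta_i\ge2$, and that $X$ is not a quadric hypersurface. Then

$$\kappa:=\sum_i(\delta_i-1)-3\ \ge\ -1 .$$

Fix a non-empty open $U\subseteq X(\mathbb R)$. By Bertini's theorem, there is a real subspace $L\cong\mathbb P^{m+2}$ that meets $X$ transversally in a surface $Y$ with $Y\cap U\ne\emptyset$. Likewise, there is a real linear form $\ell$ that cuts $Y$ in a smooth curve $\Gamma$ meeting $U$. We have $K_Y=\mathcal O_Y(\kappa)$, and $\Gamma$ has genus $\gamma\ge1$.

The first ingredient is a variant of Scheiderer's theorem on divisors with real support [16]. We need distinct points in a prescribed location, so we include the proof.

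**Lemma 11.** *For every sufficiently large $b$, some real form $\tau$ of degree $b$ meets $\Gamma$ transversally and only in real points, at least one of which lies in $U$. If $b$ is even, all these points can be taken in $U$.*

*Proof.* Let $J$ be the identity component of the group of real points of the Jacobian of $\Gamma$. It is a compact torus of dimension $\gamma$. Fix an open arc $T\subseteq\Gamma\cap U$ and a point $o\in T$. Since $\Gamma(\mathbb C)$ is connected, the class of $z+\bar z-2o$ lies in $J$ for every $z\in\Gamma(\mathbb C)$.

Let $H$ be a transversal real hyperplane section. Let $B=0$ if $b$ is even, and let $B$ be the sum of the real points of $H$ if $b$ is odd. With $N=\deg(bH-B)$, the class of $bH-B-No$ lies in $J$.

On some non-empty open $\Omega\subseteq T^\gamma$, the map $(z_i)\mapsto\sum_i[z_i-o]$ is a local diffeomorphism to $J$. Because $J$ is compact and connected, there is $j\ge3$ such that the sum of $j$ copies of the image is all of $J$. Thus, for $N\ge j\gamma$, the corresponding map

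$$\Omega^j\times T^{N-j\gamma}\to J$$

is onto. Along a fiber, any two coordinates can be varied freely, since the change can be compensated in a block $\Omega$ containing neither. So every fiber contains a tuple of distinct points outside $B$.

We obtain a reduced divisor $B+z_1+\dots+z_N$ that consists of real points and is linearly equivalent to $bH$. It is cut out by a real form. □

Theorem 5 follows from Lemma 11 and the next proposition.

**Proposition 12.** *Assume a real form $\tau$ of degree $b\ge2$ meets $\Gamma$ transversally and only in real points, at least one of which lies in $U$. Then there is an obstructed form of degree $d=2(b+\kappa+1)$. If all these points lie in $U$, its zeros can be taken in $U$.*

*Proof.* Choose coordinates such that $L=\{x_j=0 \text{ for } j>m+2\}$. Until Step 5, all forms and gradients are taken on $L$. Put $k=b+\kappa\ge1$, so that $d=2k+2$.

*Step 1. A curve and two points.*

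After a small perturbation of $\tau$, the curve $C=Y\cap\{\tau=0\}$ is smooth. It spans $L$, and $K_C=\mathcal O_C(k)$. The form $\ell$ cuts $C$ in distinct real points. So does a product $g$ of $k$ general real linear forms close to $\ell$.

Choose general real points $w_1,w_2\in C\cap U$, with fixed representatives, and put $W=w_1+w_2$. Then $g(w_i)\ne0$. Since $\dim L\ge3$, the general position theorem [1, Chapter III] shows that the line through $w_1$ and $w_2$ meets $C$, as a scheme, only in $W$. Thus

$$\mathcal O_C(1)(-W)\ \text{ has no base points.} \tag{6}$$

*Step 2. A quadratic form with incompatible multipliers.*

We claim that, after renumbering the $h_j$, there are a real quadratic form $f_0$, real numbers $\mu_{ij}$, and a real form $\psi$ of degree $\delta_1-2$ such that

$$\nabla f_0(w_i)=\sum_j\mu_{ij}\nabla h_j(w_i)\quad(i=1,2),\qquad \psi(w_1)\mu_{11}\ne\psi(w_2)\mu_{21}. \tag{7}$$

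Two vectors $v_1,v_2$ are the gradients of a quadratic form at $w_1,w_2$ exactly when $\langle v_1,w_2\rangle=\langle v_2,w_1\rangle$. So the existence of $f_0$ imposes a single linear equation on the $\mu_{ij}$. There are two cases.

- If some degree is at least three, say $\delta_1\ge3$, solve the equation with $(\mu_{11},\mu_{21})\ne0$ and all other $\mu_{ij}=0$. Then choose $\psi$ to vanish at a suitable one of the two points and not at the other.
- Otherwise all the degrees equal two and $m\ge2$. Solve the equation with all $\mu_{2j}=0$ and some $\mu_{1j}\ne0$. Renumber so that $\mu_{11}\ne0$, and take $\psi=1$.

This proves the claim. By (7) and Euler's identity, $f_0|_Y$ is a section of $\mathcal I_W^2(2)$, where $\mathcal I_W\subset\mathcal O_Y$ is the ideal of the two points.

*Step 3. Raising the degree.*

We use the Serre construction [9, Theorem 5.1.1]. For a reduced finite set $W\subset Y$ and a line bundle $A$, it provides a locally free extension of $\mathcal I_W\otimes A$ by $\mathcal O_Y$ under the following condition: every section of $K_Y\otimes A$ that vanishes at all but one point of $W$ also vanishes at the remaining point.

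For $A=\mathcal O_Y(-\kappa)$ these sections are constants, so the condition holds. We obtain a bundle $E$ of rank two, a section $s$ with zero scheme $W$, and an exact sequence

$$0\to\mathcal O_Y\xrightarrow{\ s\ }E\xrightarrow{\ s\wedge\ }\mathcal I_W(-\kappa)\to0 .$$

The extension group is dual to the one-dimensional space $H^1(\mathcal I_W)$, so $E$ and $s$ can be taken real. Since $\tau$ vanishes on $W$ and $H^1(\mathcal O_Y(k))=0$, there is a real $t\in H^0(E(k))$ with $s\wedge t=\tau$.

Contraction with $s$ gives the exact sequences

$$0\to\mathcal O_Y(\kappa)\to E^*\to\mathcal I_W\to0,\qquad 0\to E^*(\kappa)\to\operatorname{Sym}^2E^*\to\mathcal I_W^2\to0 .$$

As $\kappa+2\ge1$, we have $H^1(\mathcal I_W(\kappa+2))=0$. The first sequence then gives $H^1(E^*(\kappa+2))=0$. By the second, there is a real symmetric bilinear form $\beta$ on $E$, with values in $\mathcal O_Y(2)$, such that $\beta(s,s)=f_0|_Y$.

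Choose real forms $u,v$ that restrict to $\beta(s,t)$ and $\beta(t,t)$. For small real $\varepsilon\ne0$ put

$$s_\varepsilon=gs+\varepsilon t,\qquad f=g^2f_0+2\varepsilon gu+\varepsilon^2v .$$

Then $f$ has degree $d$, and $f|_Y=\beta(s_\varepsilon,s_\varepsilon)$.

On $C$ we have $s\wedge t=0$. So $t=rs$ for a rational section $r$ of $\mathcal O_C(k)=K_C$ that is regular off $W$. Since $C$ is smooth, $\tau=s\wedge t$ has non-zero differential at $w_i$, and hence $t(w_i)\ne0$. Therefore $r$ has a simple pole at each $w_i$. By the residue theorem,

$$\operatorname{Res}_{w_1}r=-\operatorname{Res}_{w_2}r\ne0 . \tag{8}$$

Put $\rho=g+\varepsilon r$, so that $s_\varepsilon=\rho s$ on $C$. Let $Z$ be the divisor of $\rho$ as a section of $\mathcal O_C(k)(W)$. At $\varepsilon=0$ this divisor is $\operatorname{div}(g)+W$, which consists of distinct real points. So for small $\varepsilon\ne0$ the divisor $Z$ also consists of distinct real points. It is disjoint from $W$, and it lies in $U$ if $\Gamma\cap C$ does. The section $s_\varepsilon$ vanishes on $Z$.

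*Step 4. The multipliers cannot be interpolated.*

On the cone over $C\setminus W$, define

$$\Theta=\nabla v-2r\,\nabla u+r^2\,\nabla f_0 .$$

Fix a non-zero point $x$ of this cone, and let $r_0=r(x)\in\mathbb C$. On the cone over $Y$, the polynomial $v-2r_0u+r_0^2f_0$ equals $\beta(t-r_0s,t-r_0s)$, which vanishes to second order at $x$. Its gradient at $x$ is $\Theta(x)$. Hence $\Theta(x)$ is a combination of the $\nabla h_j(x)$, and we can write

$$\Theta=\sum_j\Theta_j\nabla h_j .$$

Each $\Theta_j$ is a rational section of $\mathcal O_C(d-\delta_j)$, regular off $W$. By (7), $\Theta_j/r^2$ is regular at $w_i$, with value $\mu_{ij}$.

On $Z$ we have $g=-\varepsilon r$ and $gf_0+\varepsilon u=\beta(s,s_\varepsilon)=0$. Therefore, on $Z$, we have $f=0$ and

$$\nabla f=2(gf_0+\varepsilon u)\nabla g+g^2\nabla f_0+2\varepsilon g\nabla u+\varepsilon^2\nabla v=\varepsilon^2\sum_j\Theta_j\nabla h_j . \tag{9}$$

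We claim that *no form $\varphi$ of degree $d-\delta_1$ agrees with $\Theta_1$ on $Z$.* Assume one does, and put

$$\omega=\psi\,(\Theta_1-\varphi)/\rho .$$

This is a rational section of $\mathcal O_C(d-2-k)=K_C$. It is regular off $W$, because the zeros of $\rho$ are simple and the numerator vanishes at them. At $w_i$, the quotient $\omega/r$ is regular, with value $\psi(w_i)\mu_{i1}/\varepsilon$. The residue theorem and (8) give

$$0=\operatorname{Res}_{w_1}\omega+\operatorname{Res}_{w_2}\omega=\varepsilon^{-1}\big(\psi(w_1)\mu_{11}-\psi(w_2)\mu_{21}\big)\operatorname{Res}_{w_1}r .$$

This contradicts (7), and the claim follows.

*Step 5. A non-negative form on $X$.*

The line bundle $\mathcal O_C(d-1)(-Z)\cong K_C(1)(-W)$ has degree greater than $\deg K_C$, so its first cohomology vanishes. Thus forms of degree $d-1$ take arbitrary values on $Z$. For each $j>m+2$, choose a real form $A_j$ of degree $d-1$ such that

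$$A_j=\varepsilon^2\sum_i\Theta_i\,\frac{\partial h_i}{\partial x_j}\quad\text{on }Z .$$

Put $F=f+\sum_{j>m+2}x_jA_j$. By (9), with gradients now taken in all the variables,

$$F=0,\qquad\nabla F=\varepsilon^2\sum_i\Theta_i\nabla h_i\qquad\text{on }Z. \tag{10}$$

In particular, $F|_X$ vanishes to second order on $Z$.

The forms of degree $k+1=d/2$ that vanish on $Z$ generate the ideal sheaf of $Z$ in $X$. Indeed, $C$ is cut out in $X$ by linear forms and by $\tau$, whose degree is $k-\kappa\le k+1$. On $C$, the bundle $\mathcal O_C(k+1)(-Z)\cong\mathcal O_C(1)(-W)$ has no base points, by (6).

Let $\sigma$ be the sum of the squares of a real basis of these forms. Then $\sigma$ is positive on $X(\mathbb R)\setminus Z$ and has a non-degenerate minimum at each point of $Z$. By compactness, for large $c$ the form $p=F+c\,\sigma$ lies in $\mathcal P_d(V)$ and has zero set $Z$.

Finally, assume the gradient of $p-\sum_iq_ih_i$ vanishes on $Z$, where $q_i\in H_{d-\delta_i}$. By (10) and the independence of the $\nabla h_i$, we get $q_1=\varepsilon^2\Theta_1$ on $Z$. This contradicts Step 4. Hence $p$ is obstructed. □

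**Remark 13.** Assume some real subspace $\mathbb P^m$ meets $X$ transversally and only in real points. After a small perturbation, we can choose $Y$ and $\Gamma$ so that this subspace is a hyperplane in the span of $\Gamma$. For any $b\ge2$, a product of $b$ general linear forms close to its equation can then serve as $\tau$, with $U=X(\mathbb R)$. Under the assumptions of this section, (1) therefore fails for every even $d\ge2\sum_i(\delta_i-1)$. This proves the claim in Section 5.2.
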